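# A short proof of parallel additive approximation for smooth multi-valued quadratic programs with sublinearly many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serna and Xhafa stated that a feasible smooth multi-valued quadratic program with $n$ variables and $m$ covering constraints can be approximated in NC within an additive error $\varepsilon n^2$, all constraints being met exactly. They place no bound on $m$. We show that the statement in this generality implies P = NP, and that it does so already for $m\le\alpha n$, with any fixed $\alpha>0$. We then give a short proof that it holds whenever $m=o(n)$. More precisely, for fixed $\varepsilon$ and any $m$, we find deterministically in NC a feasible solution with error $\varepsilon n^2+O(mn/\varepsilon^2)$. The proof consists of one family of packing linear programs and two variance computations, and its only imported algorithm is the Luby–Nisan solver. We also give a direct NC approximation scheme for high multiplicity scheduling with bounded weights and times, when the optimum is quadratic in the number of jobs.

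**Mathematics Subject Classification.** 68W10, 68W25, 90B35, 90C20.

**Keywords and phrases.** Additive approximation, NC, smooth quadratic programs, rounding with alteration, scheduling.

## 1. Introduction

A high multiplicity scheduling instance lists job types together with the number of jobs of each type. Granot, Skorin-Kapov and Tamir [9] solved two such problems in polynomial time by means of quadratic programming. To approximate their dense instances in parallel, Serna and Xhafa [16] introduced *smooth multi-valued quadratic programming* (Smooth MQP). Here a quadratic function $g$ of $n$ bounded integer variables is minimized under $m$ covering constraints. Their main theorem [16, Thm. 3.1] asserts that, for fixed $\varepsilon>0$, one can compute in NC a feasible $y$ with

$$g(y)\le g(x^*)+\varepsilon n^2, \tag{1}$$

where $x^*$ is an optimal solution.

Smooth programs go back to Arora, Karger and Karpinski [3], who estimate the gradient at the optimum from a sample, solve a linear program, and round. A parallel version for 0/1 variables appears in [15]. The argument of [16] follows the same plan. It uses a binary search, a sample of logarithmic size and its derandomization, a chain of three linear programs, the solver of Luby and Nisan [12], and the rounding theorem of Alon and Srinivasan [2]. Negative coefficients are treated separately. We know of no later proof.

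**We do not prove the theorem as printed, because it is false unless P = NP.** With $m$ unrestricted it gives an approximation scheme for vertex cover. We prove the following instead, for fixed $\varepsilon$.

- For every $m$, a feasible solution with error $\varepsilon n^2+O(mn/\varepsilon^2)$ can be found in NC (Theorem 3.1). The full conclusion of [16] therefore holds when $m=o(n)$, for coefficients of either sign in the objective.
- Unless P = NP, the condition $m=o(n)$ cannot be relaxed to $m\le\alpha n$ for any constant $\alpha>0$, even in sequential polynomial time (Theorem 3.5).
- If $m$ is polynomial in $n$ and the constraint coefficients are bounded, the error bound (1) can be kept at the price of violating each constraint by $O(n^\gamma)$, for any fixed $\gamma>0$ (Theorem 3.6).

Two observations keep the proof short. First, it is enough to estimate the gradient in the $\ell_1$ norm. A sample of constant size does this, so all samples can be listed, and fitting an estimate is a single packing program. Second, the rounding need not be feasible with high probability. Each constraint can be repaired by changing a constant expected number of variables, and this requires only 3-wise independence. Of the tools listed above, only the linear programming solver remains.

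The ingredients have precedents. The overall plan is that of [3], and complementing variables to obtain packing constraints is taken from [16]. So is the idea of enforcing near-equality through the objective of a positive program; see also Trevisan [18]. Constant-size samples for dense problems appear in [8]. Our sampling step is Maurey's empirical method [14]. Barman [5] applied it to quadratic programs by listing averages of few columns and minimizing the distance to each; see [6] for recent quasi-polynomial extensions to polynomials. The repair rule is the sorted alteration of Chekuri, Quanrud and Torres [7], which builds on Bansal, Korula, Nagarajan and Srinivasan [4]. Bounding a rejection probability in proportion to the coefficient also comes from [7]. The small sample space is classical [10, 11]. Our contribution is the combination of these ideas, the packing formulation of the $\ell_1$ fit, and the threshold on $m$.

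Section 2 fixes the definitions. Section 3 proves the approximation theorem and then examines larger $m$. Section 4 returns to scheduling, and some open questions close the paper.

## 2. Preliminaries and definitions

An NC algorithm is deterministic, runs in polylogarithmic time and uses polynomially many processors. Rational arithmetic, sorting, prefix sums and selecting the best of polynomially many candidates are all in NC. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $s^+=\max(s,0)$. An integer constant $K\ge1$ is fixed throughout.

**Definition 2.1** (Smooth MQP). *An instance is a program with rational data*

$$\min\ g(x)=x^TAx+b^Tx+a\qquad\text{s.t.}\qquad Wx\ge d,\quad 0\le x\le c,\quad x\in\mathbb Z^n,$$

*where $W=(w_{kj})$ is a non-negative $m\times n$ matrix, $|a_{ij}|\le K$, $|b_i|\le Kn$, and $c_i\in\{0,\dots,K\}$.*

This includes the instances of [16, Def. 2.1]. We need no condition on $a$ or $d$, and no upper bound on the entries of $W$. Since $W\ge0$, an instance is feasible exactly when $Wc\ge d$.

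We quote two results. The first is used in the algorithm, and the second only in the lower bound.

**Theorem 2.2** (Luby and Nisan [12]). *Fix $\delta>0$. Given a linear program $\max\{q^Tx: Bx\le p,\ x\ge0\}$ with non-negative rational data and finite optimum, one can compute in NC a feasible solution whose value is at least $1-\delta$ times the optimum.*

**Theorem 2.3** (Alimonti and Kann [1]). *Unless P = NP, minimum vertex cover has no polynomial time approximation scheme on graphs of maximum degree three.*

## 3. Approximating smooth multi-valued quadratic programs

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Given a feasible instance of Smooth MQP, one can compute in NC an integral vector $y$ with $0\le y\le c$, $Wy\ge d$ and*

$$g(y)\le g(x^*)+\varepsilon n^2+C\,\frac{mn}{\varepsilon^2},$$

*where $C$ depends only on $K$.*

The proof has three steps.

1. Rewrite the instance with 0/1 variables and packing constraints.
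2. Find a good fractional point by solving one packing program for each constant-size sample.
3. Round this point and repair the violated constraints.

We use a constant $\delta\in(0,1)$ with $1/\delta$ an integer, to be chosen at the end.

### 3.1. Reduction to packing form

Substitute $x_i=c_i-(z_{i1}+\dots+z_{ic_i})$ with new 0/1 variables. This maps the 0/1 vectors onto the integer points of the box $0\le x\le c$. Add unused variables until there are $Kn$ in all, and write $n$ for this number, which affects only constants. The constraints become $Vz\le p$, where $V=(v_{kj})\ge0$ has $m$ rows and $p=Wc-d\ge0$. Put

$$P=\{z\in[0,1]^n: Vz\le p\}.$$

Using $z_j^2=z_j$, we write the objective on 0/1 vectors as

$$f(z)=z^TQz+q^Tz+q_0,$$

where $Q$ is symmetric with zero diagonal and entries $O(1)$, and $q$ has entries $O(n)$. Let $z^*$ minimize $f$ over $P\cap\{0,1\}^n$, so that $f(z^*)=g(x^*)$.

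Write each row of $Q$, and also $q^T$, as the difference of its positive and negative parts. Let $M\ge 0$ be the matrix formed by these $2n+2$ parts, and set

$$\ell_i=n\max_j M_{ij},\qquad L=\sum_i\ell_i=O(n^2).$$

For $z,z'\in[0,1]^n$ we have $Mz\le\ell$ and $f(z)-f(z')=(z+z')^TQ(z-z')+q^T(z-z')$. Hence

$$|f(z)-f(z')|\le 2\|M(z-z')\|_1\le\frac{2L}{n}\|z-z'\|_1. \tag{2}$$

### 3.2. Finding a fractional solution

**Proposition 3.2.** *One can compute in NC a point $z\in P$ with $f(z)\le f(z^*)+10\delta L$.*

*Proof.* Let $s=\delta^{-2}$. List all vectors $r$ that equal $n/s$ times a sum of $s$ terms, each term being zero or a column of $M$. There are at most $(n+1)^s$ of them, and each satisfies $0\le r\le\ell$.

Draw $s$ independent uniform indices $j\in\{1,\dots,n\}$, and take as terms the corresponding columns multiplied by $z_j^*$. Then $r_i$ is the average of $s$ independent variables with values in $[0,\ell_i]$ and mean $(Mz^*)_i$. Its standard deviation is at most $\delta\ell_i$, so $\mathbb E\|Mz^*-r\|_1\le\delta L$. Thus some listed $r$ satisfies

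$$\|Mz^*-r\|_1\le\delta L. \tag{3}$$

For all listed $r$ in parallel, apply Theorem 2.2 to the following program in the variables $z,t\ge0$:

$$(\mathrm{LP}_r)\qquad
\begin{cases}
\max & \mathbf 1^TMz+2\cdot\mathbf 1^Tt\\
\text{s.t.} & Vz\le p,\quad z\le\mathbf 1,\quad t\le\ell,\quad Mz+t\le r+\ell .
\end{cases}$$

Return the resulting point $z$ with the least value of $f$.

For a given $z\in P$, the best choice of $t$ is $t_i=\ell_i-((Mz)_i-r_i)^+$, which is non-negative because $Mz\le\ell$. By the identity $\xi-2(\xi-r_i)^+=r_i-|\xi-r_i|$, the objective then equals

$$\|r\|_1+2L-\|Mz-r\|_1 .$$

The optimum is therefore at most $3L$, and the solver misses it by at most $3\delta L$. Comparing its output $z$ with $z^*\in P$ gives

$$\|Mz-r\|_1\le\|Mz^*-r\|_1+3\delta L .$$

For the vector $r$ in (3), this yields $\|M(z-z^*)\|_1\le5\delta L$. Now apply (2). ∎

### 3.3. Rounding and repair

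**Proposition 3.3.** *Given $z\in P$, one can compute in NC a point $\hat u\in P\cap\{0,1\}^n$ with*

$$f(\hat u)\le f(z)+4\delta L+\frac{4mL}{\delta^2n}.$$

*Proof.* Take a prime $\rho\in[n/\delta,2n/\delta]$, found by parallel trial division. Let $\pi_j$ be $(1-\delta)z_j$ rounded down to a multiple of $1/\rho$. Then

$$V\pi\le(1-\delta)p,\qquad \|z-\pi\|_1\le2\delta n .$$

Choose uniformly a polynomial $h$ of degree at most two over $\mathbb Z_\rho=\{0,\dots,\rho-1\}$. Put $u_j=1$ if $h(j)<\rho\pi_j$, and $u_j=0$ otherwise. By interpolation, the $u_j$ are 3-wise independent with means $\pi_j$. Since $Q$ has zero diagonal, (2) gives

$$\mathbb E f(u)=f(\pi)\le f(z)+4\delta L. \tag{4}$$

Say that row $k$ *rejects* $j$ if

$$u_j=1\qquad\text{and}\qquad\sum_{i:\ v_{ki}\le v_{kj}}v_{ki}u_i>p_k .$$

Obtain $\hat u$ from $u$ by setting to zero every coordinate rejected by some row.

*The vector $\hat u$ is feasible.* This is clear if $\hat u=0$. Otherwise, given $k$, choose $j$ with $\hat u_j=1$ and $v_{kj}$ largest. Then $(V\hat u)_k$ is at most the sum displayed above. That sum is at most $p_k$, since $j$ was not rejected.

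*Each row rejects at most $2/\delta^2$ coordinates in expectation.* Fix a row and drop the index $k$. If its right-hand side is zero, then $\pi_i=0$ whenever $v_i>0$, and nothing is rejected. Otherwise scale the right-hand side to $1$, so that $\sum_i v_i\pi_i\le1-\delta$.

Fix $j$ with $\pi_j>0$, condition on $u_j=1$, and let

$$S=\sum_{i\ne j:\ v_i\le v_j}v_iu_i .$$

The summands remain pairwise independent, with unchanged means. Therefore

$$\mathbb ES\le1-\delta,\qquad \operatorname{Var}S\le\sum_{i:\ v_i\le v_j}v_i^2\pi_i\le v_j .$$

Rejection means $v_j+S>1$, which implies $v_j+S-\mathbb ES>\delta$. If $v_j\le1$, Markov's inequality applied to the square bounds the conditional probability of this event by

$$\frac{v_j^2+\operatorname{Var}S}{\delta^2}\le\frac{2v_j}{\delta^2}.$$

If $v_j>1$, the bound $2v_j/\delta^2$ holds trivially. The expected number of rejections is thus at most $\sum_j\pi_j\cdot2v_j/\delta^2\le2/\delta^2$.

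Summing over the rows gives $\mathbb E\|u-\hat u\|_1\le2m/\delta^2$. By (2) and (4), the required inequality holds in expectation. There are only $\rho^3$ polynomials $h$, so we try all of them in parallel and keep the best $\hat u$. ∎

*Proof of Theorem 3.1.* The two propositions give a feasible 0/1 point of value at most

$$g(x^*)+14\delta L+\frac{4mL}{\delta^2n}.$$

Recall that $L=O(n^2)$, with a constant depending only on $K$. Choose $\delta=\Theta(\varepsilon)$ small enough, and undo the substitution of Section 3.1. ∎

**Corollary 3.4.** *On any class of feasible Smooth MQP instances with $m=o(n)$, and for every fixed $\varepsilon>0$, a feasible $y$ satisfying (1) can be computed in NC. If also $g(x^*)=\Omega(n^2)$ on the class, it has an NC approximation scheme.*

*Proof.* We may assume $\varepsilon<1$. If $m\le\varepsilon^3n/(8C)$, use Theorem 3.1 with $\varepsilon/2$. The remaining instances have bounded $n$ and are solved by exhaustive search. If $g(x^*)\ge\beta n^2$, then (1) gives $g(y)\le(1+\varepsilon/\beta)g(x^*)$. ∎

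### 3.4. The general case: many constraints

The proof of the approximation theorem is now complete. We next show that its restriction on $m$ is necessary.

**Theorem 3.5.** *Fix $\alpha>0$. Suppose that, for every fixed $\varepsilon>0$, some polynomial time algorithm finds a feasible $y$ satisfying (1) on all feasible Smooth MQP instances with $m\le\alpha n$. Then P = NP. This remains true if only instances with $g(x)=n\sum_ix_i$, $c=\mathbf 1$, $d=\mathbf 1$, a 0/1 matrix $W$ and $g(x^*)=\Omega(n^2)$ are considered.*

*Proof.* Take a graph of maximum degree three with $N$ vertices, none of them isolated. It has at most $3N/2$ edges. Its minimum vertex cover has size $\tau\ge N/4$, because every vertex is in the cover or adjacent to it.

Put $B=\lceil3/(2\alpha)\rceil$ and add isolated vertices until there are $n=BN$ vertices. Minimize $g(x)=n\sum_ix_i$ over $x\in\{0,1\}^n$, subject to $x_i+x_j\ge1$ for every edge $ij$. This instance has $m\le\alpha n$ and $g(x^*)=n\tau\ge n^2/(4B)$.

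A feasible $y$ satisfying (1) is a vertex cover of size at most

$$\tau+\varepsilon n\le(1+4B\varepsilon)\tau .$$

Since $B$ is fixed and $\varepsilon$ is arbitrary, Theorem 2.3 gives P = NP. ∎

These instances meet every condition of [16, Def. 2.1] and have non-negative coefficients. So Theorems 3.1 and 3.2 and Corollary 3.7 of [16], as printed, each imply P = NP.

The gap lies in [16, Sect. 3.3], where the rounded vector is taken both to satisfy the constraints exactly and to preserve the estimates on the objective. No rounding can do both in general. In the vertex cover program of the complete graph on $n$ vertices, the point $\frac12\mathbf 1$ has value $n^2/2$, whereas every feasible integer point has value at least $n(n-1)$.

The obstruction comes from constraints with little slack. Given $\gamma>0$, call constraint $k$ *narrow* if $(Wc)_k-d_k<n^\gamma\max_jw_{kj}$.

**Theorem 3.6.** *Fix $\varepsilon\in(0,1)$ and rationals $\gamma,\kappa>0$, and consider feasible Smooth MQP instances with $m\le n^\kappa$.*

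*(a) Theorem 3.1 holds with $m$ in the error bound replaced by the number of narrow constraints, and with a possibly larger $C$.*

*(b) If all $w_{kj}\le K$, one can compute in NC an integral $y$ with $0\le y\le c$ that satisfies (1) and $Wy\ge d-K\lceil n^\gamma\rceil\mathbf 1$.*

*Proof.* (a) We may assume that $n$ exceeds any given constant, since exhaustive search handles the other instances. Let $e=\lceil(\kappa+1)/\gamma\rceil$. In Proposition 3.3, use polynomials of degree at most $2e$, so that the $u_j$ are $(2e+1)$-wise independent. The analysis of narrow rows is unchanged.

Consider any other row with positive right-hand side. After scaling, its entries are at most some $\omega=O(n^{-\gamma})$, and we may assume $\omega\le\delta/2$. Rejection of $j$ then requires $S-\mathbb ES>\delta/2$.

Conditionally on $u_j=1$, the difference $S-\mathbb ES$ is a sum of $2e$-wise independent centred variables $X_i=v_i(u_i-\pi_i)$. They satisfy $|X_i|\le\omega$ and $\sum_i\mathbb EX_i^2\le\omega$. Hence $\sum_i\mathbb E|X_i|^s\le\omega^{s-1}$ for all $s\ge2$.

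Expand $\mathbb E(\sum_iX_i)^{2e}$, and group the terms by the partition of the $2e$ factors into blocks with equal indices. A partition with a singleton block contributes zero. Any other partition has $\lambda\le e$ blocks and contributes at most $\omega^{2e-\lambda}\le\omega^e$.

By Markov's inequality, the rejection probability is $O(n^{-\gamma e})$. All these rows together therefore reject $O(n^{\kappa+1-\gamma e})=O(1)$ coordinates in expectation. This adds $O(n)$ to the error, which is absorbed by running the algorithm with $\varepsilon/2$.

(b) Lower every $d_k$ by $K\lceil n^\gamma\rceil$. The optimum does not increase and no constraint is narrow, so (a) applies. ∎

## 4. Applications to scheduling

The scheduling results of [16, Thms. 4.2 and 4.3] are derived there from the unrestricted theorem. We give a direct proof, by the standard device of rounding the data and enumerating.

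There are now $n$ job types, with multiplicities written in binary and $N$ jobs in total. There are $m$ machines. Machine $i$ becomes available at time $r_i$ and accepts at most $c_i$ jobs, where the $c_i$ are integers with $\sum_ic_i\ge N$. On machine $i$, a job of type $j$ has processing time $p_{ij}$ and weight $w_{ij}$. The cost of a schedule is its total weighted completion time. The two models of [16] are the cases where $p_{ij}$, respectively $w_{ij}$, does not depend on $j$.

An instance is *dense* if all $r_i,p_{ij},w_{ij}$ lie in $[0,K]$ and $\mathrm{OPT}=\Omega(N^2)$. This is the condition given in the introduction of [16]. Section 4.1 of that paper writes $\Omega(n^2)$ instead. The two agree for bounded multiplicities, which its reduction to Smooth MQP requires. We use only the condition in terms of $N$.

**Theorem 4.1.** *Fix $\varepsilon>0$. If all $r_i,p_{ij},w_{ij}$ lie in $[0,K]$, a schedule of cost at most $\mathrm{OPT}+\varepsilon N^2$ can be computed in NC. In particular, dense instances of both models have an NC approximation scheme.*

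*Proof.* Once jobs are assigned, each machine should process them by non-decreasing ratio of time to weight, with zero weights last (Smith's rule [17]). This order is found by sorting the types, and it gives machine $i$ the cost

$$\sum_a w_a(r_i+p_a)+\sum_{\{a,b\}}\min(w_ap_b,\,w_bp_a),$$

where the sums run over its jobs and pairs of jobs. Each job and each pair contributes $O(1)$.

Fix a large integer $k$. If $N\le k$, try all of the at most $m^k$ assignments. Otherwise the first sums total $O(N)=O(N^2/k)$, so only the pairs matter.

Let $B$ consist of the $\min(k,m)$ machines of largest capacity. Suppose that some machine outside $B$ has capacity at least $N/k$. Then so do all $k$ machines of $B$, and spreading the jobs evenly over them costs $O(N^2/k)$. We may thus assume that all capacities outside $B$ are below $N/k$. In any assignment, those machines carry at most $N^2/k$ pairs in total.

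Group the types into classes according to the numbers $\lfloor kw_{ij}\rfloor$ and $\lfloor kp_{ij}\rfloor$ for $i\in B$. The number $T$ of classes is bounded by a constant. Put $\Delta=\lceil N/(k^2T)\rceil$. A *table* prescribes a multiple of $\Delta$ jobs for each class and each machine of $B$, within the capacities and the class sizes. The number of tables is bounded by a constant.

For each table, assign the jobs in three stages:

1. Place jobs as the table prescribes.
2. Place as many of the remaining jobs as possible outside $B$.
3. Put the rest in free positions of $B$.

Each stage is carried out with prefix sums on the multiplicities and capacities. Return the cheapest of the resulting schedules.

Consider the table obtained by rounding down the counts of an optimal schedule. The rounding loses at most $kT(\Delta-1)\le N/k$ jobs. Hence at most $N/k$ jobs reach stage 3, and they belong to at most $N^2/k$ pairs. The jobs of stage 1 can be matched injectively to jobs of the optimal schedule with the same class and machine. Corresponding pairs differ in cost by at most $2K/k$. The total cost is therefore at most $\mathrm{OPT}+O(N^2/k)$, with a constant depending only on $K$. Taking $k$ large enough completes the proof. ∎

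## Open questions

The reduction in Theorem 3.5 suggests that the natural loss per constraint is of order $n$. Can the term $Cmn/\varepsilon^2$ in Theorem 3.1 be replaced, in NC, by $O(mn)$ with a constant independent of $\varepsilon$? Our algorithm also lists $n^{O(1/\varepsilon^2)}$ samples. Is there an equally short proof in which the exponent of the processor bound does not depend on $\varepsilon$?
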